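# A Short Proof of the Learning Rates of Gradient Descent for Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

We give a short proof of the learning rates of Chen, He, and Pan for gradient descent ranking with general convex losses. One elementary inequality yields both boundedness and convergence of the iterates, and probability enters only through the concentration of a single vector. The original statement contains two misprints, each of which makes it false. We prove the statement addressed by the original proof, with a faster rate and no restriction on the step size constant.

## 1. Introduction

This paper revisits the error analysis in [1] of regularized gradient descent for bipartite ranking in a reproducing kernel Hilbert space (RKHS).

Let $\rho^+$ and $\rho^-$ be Borel probability measures on a compact metric space $\mathcal X$. The sample $S$ consists of independent points $x_1^+,\dots,x_m^+$ with law $\rho^+$ and $x_1^-,\dots,x_n^-$ with law $\rho^-$. Let $K$ be a Mercer kernel on $\mathcal X$, and let $\mathcal H_K$ be its RKHS, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Write $K_x=K(x,\cdot)$, $\kappa=\sup_x\sqrt{K(x,x)}$, and $z_{ij}=K_{x_i^+}-K_{x_j^-}$. Then $\|z_{ij}\|\le2\kappa$ and $\langle f,z_{ij}\rangle=f(x_i^+)-f(x_j^-)$.

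For a convex loss $\phi:\mathbb R\to[0,\infty)$, the expected and empirical risks are

$$\mathcal E(f)=E\,\phi(\langle f,z_{11}\rangle),\qquad \mathcal E_S(f)=\frac1{mn}\sum_{i,j}\phi(\langle f,z_{ij}\rangle).\tag{1.1}$$

For $\lambda>0$, continuity and strong convexity give unique minimizers

$$f_\lambda=\arg\min_{f\in\mathcal H_K}\Big\{\mathcal E(f)+\frac\lambda2\|f\|^2\Big\},\qquad \hat f_\lambda=\arg\min_{f\in\mathcal H_K}\Big\{\mathcal E_S(f)+\frac\lambda2\|f\|^2\Big\}.\tag{1.2}$$

**Definition 1.1** (see [1]). Given $\lambda>0$ and step sizes $\eta_k>0$, the ranking algorithm starts at $f_1^S=0$ and computes

$$f_{k+1}^S=(1-\eta_k\lambda)f_k^S-\frac{\eta_k}{mn}\sum_{i,j}\phi'_-(\langle f_k^S,z_{ij}\rangle)\,z_{ij},\tag{1.3}$$

where $\phi'_-$ is the left derivative. The parameter $\lambda$ stays fixed during the run, and the output is $f_t^S$.

Chen et al. [1] estimate $\|f_t^S-f_\lambda\|$ in three stages. They bound the iterates by an operator argument adapted from [2]. They then prove uniform convergence of $\mathcal E_S$ on a ball through Rademacher averages. Finally, they solve a perturbed recursion with three quoted summation inequalities. We know of no other proof of their theorem. Later studies treat risk bounds for unregularized iterations [3, 4] and subgradient methods for objectives of at most quadratic growth [5–7]. The loss considered here may grow like any power, and $\lambda$ tends to zero.

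We split the error at $\hat f_\lambda$ and use several known ideas. Comparing $\hat f_\lambda$ with $f_\lambda$ through the empirical gradient at $f_\lambda$ goes back at least to Zhang [8]; see also [9, Chapter 5] and, for pairwise losses, [10]. Monotonicity of subgradients is used in [11, 12] to show that gradient steps are almost nonexpansive. Absorbing part of a squared gradient into the descent term appears in [5, 6]. Charging the first steps to a constant appears in [6, 13], and splitting a recursion at half time appears in [13].

Our contribution is a case distinction on individual pairs, at the scale $\lambda^{-1/2}$, in Lemma 3.1. The usual subgradient recursion needs a bound on the gradients along the whole trajectory, which has to be proved separately. The recursion in Lemma 3.1 reproduces its own hypothesis, so that stage disappears.

## 2. Main Result

As in [1], the convex loss $\phi\ge0$ belongs to $C^1(\mathbb R)$, and there are $C_0>0$ and $q\ge1$ such that

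$$\phi(u)\le C_0(1+|u|)^q,\qquad|\phi'(u)|\le C_0(1+|u|)^{q-1},\qquad u\in\mathbb R.\tag{2.1}$$

Remark 3.4 removes differentiability. Denote

$$p=\max\{q-2,0\},\qquad r=q-p=\min\{q,2\},\qquad\sigma=\frac1m+\frac1n,\qquad N=\frac{mn}{(m+n)^{3/2}}.$$

**Theorem 2.1.** *Suppose that (2.1) holds. Let $0<\theta<1$, $\eta_*>0$, and*

$$0<\gamma<\frac{1-\theta}{\max\{q-1,1\}}.\tag{2.2}$$

*For $t\in\mathbb N$, run (1.3) with*

$$\lambda=t^{-\gamma},\qquad\eta_k=\eta_*\lambda^pk^{-\theta}.\tag{2.3}$$

*For each $0<\delta<1$, with probability at least $1-\delta$,*

$$\|f_t^S-f_\lambda\|^2\le C\Big(t^{\gamma r-\theta}+t^{\gamma(q+1)}\sigma\log\frac2\delta\Big).\tag{2.4}$$

*If also $N^s\le t\le2N^s$, where $s>0$, then on the same event*

$$\|f_t^S-f_\lambda\|^2\le C\sqrt{\log\frac2\delta}\;N^{-\alpha},\tag{2.5}$$

*where*

$$\alpha=\min\big\{s\theta-s\gamma\min\{q+1,2q-1\},\ 1-s\gamma(1+q)\big\}.$$

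*The constant $C$ depends only on $C_0,q,\kappa,\theta,\eta_*,\gamma$, and, in (2.5), on $s$.*

Estimate (2.5) is [1, Theorem 2.1], with the dependence on $\delta$ that its proof provides. That theorem also assumes $\eta_*\le1/\Delta_*$, where the constant $\Delta_*$ of [1, (2.2)] is finite only if $\phi'$ satisfies a Lipschitz condition at the origin. We need neither restriction, although our constant $C$ can be large.

We have corrected two misprints in the statement, in each case following the proof in [1].

1. The denominator in (2.2) is printed as $\min\{q-1,1\}$. The last line of the proof in [1] assumes the maximum.
2. The penalty defining $f_\lambda$ is printed as $\lambda\|f\|^2$, which gives our $f_{2\lambda}$. The algorithm and Section 3 of [1] use $(\lambda/2)\|f\|^2$.

Both corrections are necessary.

**Example 2.2.** Let $\mathcal X=\{0,1\}$ and $K(x,x')=xx'$, and let $\rho^+,\rho^-$ be the point masses at $1,0$. Then $\mathcal H_K=\mathbb R$ and $z_{ij}=1$. The loss $\phi(u)=2\log(1+e^{-u})$ satisfies (2.1) with $C_0=2$ for every $q\ge1$. Since $\lambda f_\lambda(1+e^{f_\lambda})=2$, we have $f_\lambda+\log f_\lambda=\log(2/\lambda)+o(1)$ as $\lambda\to0$. Thus

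$$f_\lambda\sim\gamma\log t,\qquad f_\lambda-f_{2\lambda}\to\log2\qquad(t\to\infty).$$

For $\eta_*\le1/2$, the iterates satisfy $0\le f_{k+1}^S\le f_k^S+2\eta_ke^{-f_k^S}$. Using $e^x\le1+2x$ on $[0,1]$, we get $e^{f_{k+1}^S}\le e^{f_k^S}+4\eta_k$, and so

$$f_t^S\le\log\Big(1+\frac{4\eta_*}{1-\theta}\,t^{1-\theta-p\gamma}\Big).$$

If $\gamma(p+1)>1-\theta$, both $f_\lambda-f_t^S$ and $f_{2\lambda}-f_t^S$ therefore tend to infinity. Since $p+1=\max\{q-1,1\}$, this happens whenever $\gamma$ exceeds the upper limit in (2.2).

Now take $q=3$, $\theta=0.9$, $s=1$, $m=n\to\infty$, and $t=\lceil N\rceil$. Here $\Delta_*=251$, and we take $\eta_*=1/251$. The value $\gamma=0.08$ lies in the printed range and gives $\alpha=0.58$, yet the error diverges. The value $\gamma=0.04$ satisfies (2.2) and gives $\alpha=0.74$. For this value Theorem 2.1 yields $f_t^S-f_\lambda\to0$, so the distance to the printed target $f_{2\lambda}$ tends to $\log2$.

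Under an approximation condition, Theorem 2.1 also bounds the distance to a target function.

**Corollary 2.3.** *In the setting of Theorem 2.1, suppose that $\|f_\lambda-f^*\|^2\le C_\beta\lambda^\beta$ for some $f^*\in\mathcal H_K$, some $\beta>0$, and all $0<\lambda\le1$. Each bound below holds with probability at least $1-\delta$, with $\widetilde C$ independent of $m,n,\delta$.*

*(1) If $N^s\le t\le2N^s$, then*

$$\|f_t^S-f^*\|^2\le\widetilde C\sqrt{\log(2/\delta)}\;N^{-\min\{\alpha,s\gamma\beta\}}.$$

*(2) If $\gamma\le\theta/(r+\beta)$ and $t=\lceil\min\{m,n\}^{1/(\gamma(q+1+\beta))}\rceil$, then*

$$\|f_t^S-f^*\|^2\le\widetilde C\log(2/\delta)\,\min\{m,n\}^{-\beta/(q+1+\beta)}.$$

To see this, insert (2.5) or (2.4) into $\|f_t^S-f^*\|^2\le2\|f_t^S-f_\lambda\|^2+2C_\beta t^{-\gamma\beta}$. For part (2), use $t^{\gamma r-\theta}\le t^{-\gamma\beta}$ and $\sigma\le2/\min\{m,n\}$.

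Part (1) gives [1, Corollary 2.2]. For $q=2$ and $m=n$, part (2) improves the order $m^{-\beta/(6+2\beta)}$ stated in [1] to $m^{-\beta/(3+\beta)}$. It also shows that the two sample sizes need not be balanced.

Table 1 compares the two proofs. Beyond elementary Hilbert space calculus, the only result we quote is McDiarmid's inequality, which [1] also uses.

**Table 1:** Ingredients of the two proofs.

| Task | Proof in [1] | Present proof |
|---|---|---|
| One-step estimate | Risk comparison and a quoted convexity lemma | Expansion of a square, with two cases |
| Bounding the iterates | Positive operators and local Lipschitz estimates | The same one-step estimate |
| Solving the recursion | Three quoted summation inequalities | $1-x\le e^{-x}$ |
| Sample error | Symmetrization, contraction, Rademacher averages, McDiarmid | One variance, McDiarmid |

## 3. Proof of Main Result

Throughout, $\lambda\le1$ and $\eta_k$ are given by (2.3). The letter $C$ denotes constants with the dependence stated in Theorem 2.1.

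Comparing the minimizers in (1.2) with $0$ gives

$$\|f_\lambda\|,\ \|\hat f_\lambda\|\le\sqrt{2C_0/\lambda}.\tag{3.1}$$

Their first-order conditions are

$$\lambda f_\lambda+E\big[\phi'(\langle f_\lambda,z_{11}\rangle)z_{11}\big]=0,\qquad\lambda\hat f_\lambda+\frac1{mn}\sum_{i,j}\phi'(\langle\hat f_\lambda,z_{ij}\rangle)z_{ij}=0.\tag{3.2}$$

Differentiation under the expectation is valid because $\phi'$ is bounded on bounded sets.

Put $A=2C_0(2+2\kappa\sqrt{2C_0})^{q-1}$. If $v$ equals $\langle f_\lambda,z_{ij}\rangle$ or $\langle\hat f_\lambda,z_{ij}\rangle$, then $|v|\le2\kappa\sqrt{2C_0/\lambda}$, and (2.1) gives

$$|\phi'(v+w)|\le\frac A2\max\{\lambda^{-1/2},|w|\}^{q-1},\qquad w\in\mathbb R.\tag{3.3}$$

Fix an integer $k_0\ge1$, independent of $t$ and $S$, such that

$$\eta_*k_0^{-\theta}\max\{2,\ (2\kappa)^{p+2}A,\ 4\kappa^2A^2\}\le1.\tag{3.4}$$

Denote

$$e_k=\|f_k^S-\hat f_\lambda\|^2,\qquad b_k=4\kappa^2A^2\eta_k\lambda^{-q}=4\kappa^2A^2\eta_*k^{-\theta}\lambda^{-r}.$$

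For $k\ge k_0$ we have $\eta_k\lambda\le1/2$ and, since $r\le2$, also $b_k\le\lambda^{-2}$.

We begin with a single step of the algorithm.

**Lemma 3.1.** *If $k\ge k_0$ and $e_k\le\lambda^{-2}$, then*

$$e_{k+1}\le(1-\eta_k\lambda)e_k+\eta_k\lambda\,b_k.\tag{3.5}$$

*In particular, $e_{k+1}\le\lambda^{-2}$.*

*Proof.* Let $h=f_k^S-\hat f_\lambda$. For a pair $z=z_{ij}$, put

$$v=\langle\hat f_\lambda,z\rangle,\qquad w=\langle h,z\rangle,\qquad d=\phi'(v+w)-\phi'(v).$$

Then $|w|\le2\kappa/\lambda$, and $dw\ge0$ because $\phi'$ is nondecreasing. We claim that

$$4\kappa^2\eta_kd^2\le dw+\lambda b_k.\tag{3.6}$$

If $|w|\le\lambda^{-1/2}$, then (3.3) gives $d^2\le A^2\lambda^{1-q}$, so the left side is at most $\lambda b_k$. Otherwise $|w|>\lambda^{-1/2}\ge1$, and (3.3) gives $|d|\le A|w|^{q-1}\le A(2\kappa/\lambda)^p|w|$. Then $4\kappa^2\eta_k|d|\le|w|$ by (3.4), so the left side is at most $dw$. This proves (3.6).

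Expanding the square and using $\eta_k\lambda\le1/2$ and (3.6), we obtain

$$\begin{aligned}\|(1-\eta_k\lambda)h-\eta_kd\,z\|^2&\le(1-\eta_k\lambda)e_k-\eta_kdw+4\kappa^2\eta_k^2d^2\\&\le(1-\eta_k\lambda)e_k+\eta_k\lambda\,b_k.\end{aligned}$$

By (1.3) and (3.2), $f_{k+1}^S-\hat f_\lambda$ is the average over all pairs of the vectors on the left. Convexity of $\|\cdot\|^2$ now gives (3.5). The right side of (3.5) is a convex combination of two numbers not exceeding $\lambda^{-2}$. □

Iterating this estimate bounds the optimization error. Condition (2.2) is not yet needed.

**Proposition 3.2.** *Let $\gamma>0$ and $\nu=1-\theta-\gamma(p+1)$. For every sample and every $t\in\mathbb N$,*

$$\|f_t^S-\hat f_\lambda\|^2\le Ct^{\gamma r-\theta}+t^{2\gamma}\exp(-\eta_*t^\nu/2).\tag{3.7}$$

*Proof.* Since $\lambda\le1$ and $\eta_k\le\eta_*$, the triangle inequality in (1.3) gives $\|f_k^S\|\le R_k$, where

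$$R_1=0,\qquad R_{k+1}=(1+\eta_*)R_k+2\kappa\eta_*C_0(1+2\kappa R_k)^{q-1}.$$

Hence $\sqrt{e_k}\le R_k+\sqrt{2C_0/\lambda}$, with $R_k$ independent of $t$ and $S$. Taking $k=k_0$, we find $t_0\ge2k_0$, independent of $S$, such that $e_{k_0}\le\lambda^{-2}$ whenever $t\ge t_0$. Taking $k=t$, we see that the finitely many $t<t_0$ are covered by enlarging $C$.

Let $t\ge t_0$ and $\ell=\lfloor t/2\rfloor$. By induction, Lemma 3.1 applies at every $k\ge k_0$. As $b_k$ is nonincreasing,

$$e_{k+1}-b_\ell\le(1-\eta_k\lambda)(e_k-b_\ell),\qquad\ell\le k<t.$$

There are at least $t/2$ such steps, and each has $\eta_k\ge\eta_t$. Therefore

$$e_t\le b_\ell+\lambda^{-2}\prod_{k=\ell}^{t-1}(1-\eta_k\lambda)\le b_\ell+\lambda^{-2}\exp(-\lambda\eta_tt/2).$$

Since $\ell\ge t/3$ and $\lambda\eta_tt=\eta_*t^\nu$, this gives (3.7). □

For the sample error we use McDiarmid's inequality [14] in the following form. Suppose that a measurable function $g$ of independent random variables changes by at most $c_l$ when only its $l$th argument changes. Then, with probability at least $1-\delta$,

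$$g\le Eg+\Big(\frac12\log\frac1\delta\sum_lc_l^2\Big)^{1/2}.$$

**Lemma 3.3.** *With probability at least $1-\delta$,*

$$\|\hat f_\lambda-f_\lambda\|\le3\kappa A\,\lambda^{-(q+1)/2}\sqrt{\sigma\log(2/\delta)}.\tag{3.8}$$

*Proof.* Put $\zeta_{ij}=\phi'(\langle f_\lambda,z_{ij}\rangle)z_{ij}$. By (3.3), $\|\zeta_{ij}\|\le B:=\kappa A\lambda^{(1-q)/2}$. By the first identity in (3.2),

$$\xi:=\lambda f_\lambda+\frac1{mn}\sum_{i,j}\zeta_{ij}=\frac1{mn}\sum_{i,j}(\zeta_{ij}-E\zeta_{ij}).$$

Subtract the second identity in (3.2) from the definition of $\xi$, and take the inner product with $f_\lambda-\hat f_\lambda$. Monotonicity of $\phi'$ gives $\langle\xi,f_\lambda-\hat f_\lambda\rangle\ge\lambda\|f_\lambda-\hat f_\lambda\|^2$. Hence $\|f_\lambda-\hat f_\lambda\|\le\|\xi\|/\lambda$.

Two centered summands of $\xi$ are independent unless they share the index $i$ or the index $j$. At most $mn(m+n)$ ordered pairs of summands share an index. By the Cauchy–Schwarz inequality, each such pair has expected inner product at most $B^2$. Thus $E\|\xi\|^2\le B^2\sigma$.

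Replacing a positive sample point changes $\|\xi\|$ by at most $2B/m$, and replacing a negative one changes it by at most $2B/n$. So $\sum_lc_l^2=4B^2\sigma$, and with probability at least $1-\delta$,

$$\|\xi\|\le B\sqrt\sigma\,\big(1+\sqrt{2\log(1/\delta)}\big)\le3B\sqrt{\sigma\log(2/\delta)}.\qquad\square$$

It remains to add the two errors.

*Proof of Theorem 2.1.* Condition (2.2) says that $\nu>0$. The last term in (3.7) then decays faster than every power of $t$, so

$$\|f_t^S-f_\lambda\|^2\le Ct^{\gamma r-\theta}+2\|\hat f_\lambda-f_\lambda\|^2.\tag{3.9}$$

Squaring (3.8) proves (2.4).

For (2.5), multiply (3.8) instead by the bound $\|\hat f_\lambda-f_\lambda\|\le2\sqrt{2C_0/\lambda}$ from (3.1). Since $\sqrt\sigma\le1/N$, $(q+2)/2\le q+1$, and $r\le\min\{q+1,2q-1\}$, inequality (3.9) yields

$$\|f_t^S-f_\lambda\|^2\le C\sqrt{\log\frac2\delta}\,\Big(t^{\gamma\min\{q+1,2q-1\}-\theta}+\frac{t^{\gamma(q+1)}}N\Big).$$

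The condition $N^s\le t\le2N^s$ implies $t^a\le2^{|a|}N^{sa}$ for every real $a$, and also $N\ge2^{-1/s}$. Each term in parentheses is therefore at most $CN^{-\alpha}$, whatever the sign of $\alpha$. □

**Remark 3.4.** The hinge loss is listed in [1, Table 1], although it is not $C^1$. Theorem 2.1 holds for it, and for every convex $\phi\ge0$ satisfying (2.1) with $\phi'_-$ in place of $\phi'$. All subgradients of such a loss obey the same growth bound and are monotone. The proof above thus applies once (3.2) holds for some choice of subgradients, which we then use in place of $\phi'$ at the two minimizers.

To find this choice, let $\mu$ be the law of $z_{11}$ or the empirical measure of the $z_{ij}$, and let $f$ be the corresponding minimizer in (1.2). The Borel functions $a$ with

$$\phi'_-(\langle f,z\rangle)\le a(z)\le\phi'_+(\langle f,z\rangle)$$

form a nonempty, closed, bounded, convex subset of $L^2(\mu)$. Hence the vectors $\lambda f+\int a(z)z\,d\mu$ form a weakly compact convex set. If this set omitted $0$, some $g\in\mathcal H_K$ would have negative inner product with all its elements. Choose $a(z)$ to be the right derivative where $\langle g,z\rangle>0$ and the left derivative elsewhere. The resulting inner product is the one-sided derivative of the regularized risk at $f$ in the direction $g$, which cannot be negative at a minimizer. So the set contains $0$, as required.
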